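# A total variance proof of the mean integrated squared error expansion for kernel estimators of distribution and survival functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the mean integrated squared error (MISE) expansion in Theorem 1 of Duong (2016), under its original hypotheses and with a sharper remainder. The variance follows from conditioning one indicator variable in two ways. Those hypotheses turn out to be satisfiable only in dimension one, and in higher dimensions the unweighted MISE is infinite. We therefore also prove a weighted expansion in every dimension, for distribution functions with bounded continuous derivatives up to order two. The companion formula for receiver operating characteristic (ROC) curves, Theorem 5 of the same paper, is false as stated. We give counterexamples, and prove a corrected formula when the survival function of the first population has the same smoothness.

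*AMS subject classifications:* primary 62G05; secondary 62G20.

*Keywords:* Bandwidth matrix; Law of total variance; Mean integrated squared error; ROC curve.

## 1. Introduction

Smoothing an empirical distribution function lowers its integrated variance and introduces a bias, and bandwidth selection rests on an expansion which quantifies both effects. Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of $\boldsymbol X\in\mathbb R^d$, with density $f$, distribution function $F(\boldsymbol x)=\mathbb P(\boldsymbol X\le\boldsymbol x)$ and survival function $\bar F(\boldsymbol x)=\mathbb P(\boldsymbol X>\boldsymbol x)$. Inequalities between vectors are component-wise. Let $\boldsymbol Z$ have a kernel density $K$ and be independent of the data. For a bandwidth matrix $\mathbf H$, write $\mathcal K_{\mathbf H}$ for the distribution function of $\boldsymbol W=\mathbf H^{1/2}\boldsymbol Z$, and $\mathcal K$ for that of $\boldsymbol Z$. The kernel estimators are

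$$
\hat F(\boldsymbol x;\mathbf H)=n^{-1}\sum_{i=1}^n\mathcal K_{\mathbf H}(\boldsymbol x-\boldsymbol X_i),\qquad
\hat{\bar F}(\boldsymbol x;\mathbf H)=n^{-1}\sum_{i=1}^n\mathcal K_{\mathbf H}(\boldsymbol X_i-\boldsymbol x). \tag{1}
$$

They go back to Nadaraya (1964) and Watson and Leadbetter (1964). Scalar, diagonal and unconstrained bandwidth matrices were treated by Jin and Shao (1999), Liu and Yang (2008) and Duong (2016) respectively. For $d=1$ we write $\mathbf H=h^2$ and $\mathcal K_{\mathbf H}=\mathcal K_h$.

Most of the labour in the MISE expansion lies in the variance, for which we know of three approaches.

- The classical one transforms the second moment by integration by parts, expands it and the squared mean in Taylor series, and integrates the results; see Azzalini (1981), Swanepoel (1988), Jones (1990), Tenreiro (2015) and Duong (2016). On an unbounded domain, the integrated remainders need separate control.
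- Abdous (1993) and Chacón, Monfort, and Tenreiro (2014) obtain exact Fourier formulas. The latter authors assume a finite mean, and identify the constants through a further Parseval-type lemma.
- Closest to our argument, Oryshchenko (2018, Theorem 1) isolates the variance reduction exactly by a change of coordinates in a multiple integral. What remains is a second antiderivative of an autocorrelation, which still depends on $h$.

Our proof rests on one observation. The indicator $I=1\{\boldsymbol X+\boldsymbol W\le\boldsymbol x\}$ has conditional mean $\mathcal K_{\mathbf H}(\boldsymbol x-\boldsymbol X)$ given $\boldsymbol X$, and $F(\boldsymbol x-\boldsymbol W)$ given $\boldsymbol W$. So the law of total variance gives

$$
\begin{aligned}
\operatorname{Var}I&=\operatorname{Var}\mathcal K_{\mathbf H}(\boldsymbol x-\boldsymbol X)+\mathbb E\,[\mathcal K_{\mathbf H}(1-\mathcal K_{\mathbf H})](\boldsymbol x-\boldsymbol X)\\
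&=\operatorname{Var}F(\boldsymbol x-\boldsymbol W)+\mathbb E\,[F(1-F)](\boldsymbol x-\boldsymbol W).
\end{aligned}\tag{2}
$$

On the real line, integration removes the random shifts from the two expectations, which become exactly the two variance terms of the expansion. This needs no expansion of the variance, no transform and no moment of $\boldsymbol X$. The integrated identity could also be extracted from the exact formulas above, so our contribution is this derivation of it. The bias is handled by the standard Taylor argument.

Section 2 concerns Duong's Theorem 1, on which the rest of that paper is built and which we take as its main theorem. Section 3 concerns his Theorem 5 on ROC curves, which he also describes as a main result. Section 4 is a discussion, and the proofs are in the Appendix.

## 2. Cumulative distribution and survival functions

We denote the gradient and Hessian by $\mathsf D$ and $\mathsf D^2$, and the Lebesgue $L_p$ norm by $\|\cdot\|_p$. For a distribution or survival function $G$, put $V_1(G)=\int G(1-G)$. The conditions of Duong (2016) are as follows.

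- **(A1)** $F$ is fixed. Its partial derivatives of orders one and two are bounded, continuous and in $L_2(\mathbb R^d)$, and those of order four exist.
- **(A2)** $K$ is a symmetric probability density in $L_2(\mathbb R^d)$, with variance matrix $m_2(K)\mathbf I_d$.
- **(A3)** The vector $\boldsymbol m_1(K\mathcal K)=\int\boldsymbol xK(\boldsymbol x)\mathcal K(\boldsymbol x)\,d\boldsymbol x$ is finite.
- **(A4)** $\mathbf H$ is symmetric and positive definite, and $\mathbf H\to0$ as $n\to\infty$.

Condition (A3) follows from (A2). Duong also writes $\mathcal K_{\mathbf H}(\boldsymbol x)$ as $\mathcal K(\mathbf H^{-1/2}\boldsymbol x)$. This agrees with his integral definition, which is the one we use, when $\mathbf H$ is diagonal.

**Theorem 1.** *Suppose that* (A1)–(A4) *hold. Let $\boldsymbol\psi_2=\int f\operatorname{vec}\mathsf D^2f$, let $\mathbf 1_d$ be the vector of ones, and put*

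$$
\operatorname{AMISE}\hat F(\cdot;\mathbf H)=n^{-1}V_1(F)-2n^{-1}\boldsymbol m_1(K\mathcal K)^T\mathbf H^{1/2}\mathbf 1_d-\tfrac14m_2(K)^2(\operatorname{vec}^T\mathbf H^2)\boldsymbol\psi_2 .
$$

*As $n\to\infty$,*

$$
\operatorname{MISE}\hat F(\cdot;\mathbf H):=\mathbb E\|\hat F-F\|_2^2=\{\operatorname{AMISE}\hat F(\cdot;\mathbf H)\}\{1+o(1)\}. \tag{3}
$$

*More precisely,* (A1) *forces $d=1$, and*

$$
\operatorname{MISE}\hat F(\cdot;\mathbf H)=\operatorname{AMISE}\hat F(\cdot;\mathbf H)+O(n^{-1}h^2)+o(h^4). \tag{4}
$$

*Both sides are infinite if $V_1(F)=\infty$. The same statements hold with $\hat{\bar F},\bar F$ in place of $\hat F,F$.*

Eq. (3) is Duong's statement. It does not determine the middle term of the AMISE, which is $o(n^{-1})$, so bandwidth selection requires the sharper Eq. (4). This remainder is familiar for compactly supported densities; see e.g. Tenreiro (2015, Theorem 2).

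The restriction to $d=1$ cannot be usefully removed by weakening (A1), because the error criterion itself diverges. It can be removed by integrating against a finite measure, under the following condition.

- **(B1)** $F$ is fixed, and its partial derivatives of orders one and two are bounded and continuous.

Let $\boldsymbol W'$ be an independent copy of $\boldsymbol W$, and put $\boldsymbol\kappa(\mathbf H)=\mathbb E(\boldsymbol W\vee\boldsymbol W')$, where $\vee$ is the component-wise maximum.

**Theorem 2.** *Suppose that* (A2) *and* (A4) *hold.*

(i) *If $d\ge2$, then $V_1(F)$ and $\operatorname{MISE}\hat F(\cdot;\mathbf H)$ are infinite for every density $f$ and every $n$.*

(ii) *For any $d\ge1$, if* (B1) *holds and $\mu$ is a fixed finite measure on $\mathbb R^d$, then*

$$
\begin{aligned}
\int\operatorname{MSE}\hat F(\boldsymbol x;\mathbf H)\,d\mu(\boldsymbol x)={}&n^{-1}\int F(1-F)\,d\mu-n^{-1}\boldsymbol\kappa(\mathbf H)^T\int\mathsf DF\,d\mu\\
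&+\tfrac14m_2(K)^2\int\operatorname{tr}^2(\mathbf H\mathsf D^2F)\,d\mu+O(n^{-1}\operatorname{tr}\mathbf H)+o(\operatorname{tr}^2\mathbf H).
\end{aligned}
$$

*If $\bar F$ satisfies* (B1), *the same expansion holds for $\hat{\bar F},\bar F$, with the sign of the second term reversed.*

Part (ii) is a version for unconstrained matrices of the weighted expansions of Liu and Yang (2008), restricted to independent data and second order kernels. For the normal kernel, $\kappa_j(\mathbf H)=(H_{jj}/\pi)^{1/2}$, so the leading variance reduction does not involve the off-diagonal entries of $\mathbf H$.

The use of two independent copies of the smoothing variable is not new. It is visible in Eq. (2) of Chacón et al. (2014), and is used for other smoothers by Lafaye de Micheaux and Ouimet (2021) and Lyu, Ouimet, and Feng (2026).

## 3. Receiver operating characteristic curves

In this section $\boldsymbol X_1,\boldsymbol X_2$ represent two populations with densities $f_1,f_2$, from which we have independent random samples $\mathcal X_j=\{\boldsymbol X_{j,1},\dots,\boldsymbol X_{j,n_j}\}$. Let $S=\bar F_{\boldsymbol X_1}$, let $\hat S$ be its estimator (1) with bandwidth $\mathbf H_1$, and put $\Delta=\hat S-S$. The true positive rate is the distribution function $R$ of $Y_2=S(\boldsymbol X_2)$, whose density we denote by $r$. For a univariate kernel $L$ with integral $\mathcal L$, it is estimated by

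$$
\hat R(z)=n_2^{-1}\sum_{i=1}^{n_2}\mathcal L_{h_2}\{z-\hat S(\boldsymbol X_{2,i})\}. \tag{5}
$$

If $S$ were known, Theorem 1 would give the AMISE

$$
A(h_2)=n_2^{-1}V_1(R)-2n_2^{-1}m_1(L\mathcal L)h_2+\tfrac14m_2(L)^2h_2^4\|r'\|_2^2 .
$$

Duong's Theorem 5 assumes (A1) for $R$ and (A2)–(A4) for the kernels and bandwidths. It splits the MISE into two terms, whose stated expansions add up to

$$
\operatorname{MISE}\hat R=\Big\{\int\operatorname{MSE}[\hat F_{\boldsymbol X_1}(\boldsymbol x;\mathbf H_1)]\frac{f_2(\boldsymbol x)^2}{f_1(\boldsymbol x)}\,d\boldsymbol x+A(h_2)\Big\}\{1+o(1)\}. \tag{6}
$$

This formula needs two corrections. The two smoothing biases interact, and the error $\Delta$ must be averaged over each level set of $S$ before it is squared. For a bounded Borel function $g$ on $\mathbb R^d$, define

$$
Tg(z)=r(z)\,\mathbb E[g(\boldsymbol X_2)\mid Y_2=z].
$$

In $T\Delta$, the sample $\mathcal X_1$ is held fixed.

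**Theorem 3.** *Suppose that* (A1) *holds for $R$,* (B1) *for $S$,* (A2) *for $K,L$, and* (A4) *for $\mathbf H_1,h_2^2$. Then*

$$
\operatorname{MISE}\hat R=\mathbb E\|\mathbb E(\hat R\mid\mathcal X_1)-R\|_2^2+\mathbb E\int\operatorname{Var}\{\hat R(z)\mid\mathcal X_1\}\,dz, \tag{7}
$$

*and as $n_1,n_2\to\infty$,*

$$
\begin{aligned}
\operatorname{MISE}\hat R={}&\mathbb E\|T\Delta\|_2^2+A(h_2)-m_2(L)h_2^2\int r'\,T(\mathbb E\Delta)\\
&+o(n_1^{-1}+n_2^{-1}+\operatorname{tr}^2\mathbf H_1+h_2^4).
\end{aligned}\tag{8}
$$

*Eq.* (8) *holds whether the MISE is taken over $\mathbb R$ or over $[0,1]$. If $n_1\operatorname{tr}^2\mathbf H_1\to0$, its third term can be omitted. If in addition $d=1$, then Eq.* (6) *holds, with $0/0=0$.*

Condition (B1) for $S$ is not listed in Duong's Theorem 5, although his proof uses second derivatives of $F_{\boldsymbol X_1}$. The condition $n_1\operatorname{tr}^2\mathbf H_1\to0$ covers his recommended order $\mathbf H_1=O(n_1^{-2/3})$. Conditioning on $\mathcal X_1$ follows Duong, and related univariate expansions are in Lloyd (1998) and Hall and Hyndman (2003).

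The operator $T$ is known from the theory of pseudo-observations; see Barbe, Genest, Ghoudi, and Rémillard (1996) and van der Vaart and Wellner (2007). Lemma 3.2 of the latter paper assumes continuity of the conditional distributions. We can dispense with this because our error is integrated over $z$.

Neither $d=1$ nor the bandwidth restriction can be dropped from the last assertion of Theorem 3.

**Theorem 4.** *Let $K,L$ be standard normal kernels, $\boldsymbol X_1\sim N(\mathbf 0,\mathbf I_d)$ and $n_1=n_2=n$. In each of the following cases there is a smooth, compactly supported density $f_2$ for which $R$ satisfies* (A1) *and Eq.* (6) *fails:*

(i) *$d=1$ and $\mathbf H_1=h_2^2=n^{-1/2}$;*

(ii) *$d\ge2$, $\mathbf H_1=n^{-2/3}\mathbf I_d$ and $h_2=n^{-1/3}$.*

## 4. Discussion

Eq. (2) explains the form of the univariate expansion. The data and the kernel noise play symmetric roles, so the leading variance $n^{-1}V_1(F)$ and its reduction $n^{-1}V_1(\mathcal K_h)$ are the same functional of the two distributions. This probabilistic reading uses the non-negativity of $K$ in (A2), whereas the formulas of Chacón et al. (2014) and Oryshchenko (2018) also cover signed kernels.

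Duong's Theorem 1 is proved here in full. His Theorem 5 cannot be proved as stated, and Theorem 3 is offered in its place. We have not analysed bandwidth selectors based on Theorem 2(ii) or Eq. (8).

## Appendix

### A.1. Proofs for Section 2

**Proof of Theorem 1.** *Dimension.* The function $\partial F/\partial x_1$ is continuous, non-negative and positive somewhere. If $d\ge2$, it is non-decreasing in $x_2$, since $F(x_1+t,x_2,\dots,x_d)-F(\boldsymbol x)$ is so for each $t>0$. It then exceeds a positive constant on a half-infinite box, contradicting (A1). So $d=1$ and $W=hZ$. Write $m_1=m_1(K\mathcal K)$ and $m_2=m_2(K)$.

*Variance.* We have $n\operatorname{Var}\hat F(x)=\operatorname{Var}\mathcal K_h(x-X)$. All terms in Eq. (2) are non-negative, so integrating it with Tonelli's theorem gives

$$
n\int\operatorname{Var}\hat F(x)\,dx+hV_1(\mathcal K)=V_1(F)+\int\operatorname{Var}F(x-W)\,dx. \tag{A.1}
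$$

Integration by parts identifies the constant as $V_1(\mathcal K)=\int x\{2\mathcal K(x)-1\}K(x)\,dx=2m_1$. Since $\|F(\cdot-w)-F\|_2=\|w\int_0^1f(\cdot-tw)\,dt\|_2\le|w|\,\|f\|_2$, the last integral in Eq. (A.1) is at most

$$
\mathbb E\|F(\cdot-W)-F\|_2^2\le m_2h^2\|f\|_2^2. \tag{A.2}
$$

*Bias.* As $\mathbb EZ=0$, Taylor's formula gives the bias

$$
b(x)=\mathbb EF(x-hZ)-F(x)=h^2\,\mathbb E\Big[Z^2\int_0^1(1-t)f'(x-thZ)\,dt\Big].
$$

By Minkowski's inequality,

$$
\|h^{-2}b-\tfrac12m_2f'\|_2\le\mathbb E\Big[Z^2\int_0^1\|f'(\cdot-thZ)-f'\|_2\,dt\Big]\to0, \tag{A.3}
$$

because translation is continuous in $L_2$ and the inner norm is at most $2\|f'\|_2$. The density $f$ is integrable and Lipschitz, so it vanishes at $\pm\infty$, as does $ff'$. Hence $\|f'\|_2^2=-\int f''f=-\psi_2$.

Eqs. (A.1)–(A.3) give Eq. (4), including the case $V_1(F)=\infty$. Since $V_1(F)$, $m_2$ and $\|f'\|_2$ are positive, the AMISE eventually exceeds a positive multiple of $n^{-1}+h^4$, and Eq. (3) follows. The survival function and its estimator at $\boldsymbol x$ are the distribution function of $-\boldsymbol X$ and its estimator at $-\boldsymbol x$, which gives the last assertion. □

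**Proof of Theorem 2.** (i) Let $\xi$ be the first coordinate of $\boldsymbol X$, with distribution function $F_\xi$, and let $G$ be the distribution function of the first coordinate of $\boldsymbol W$. As $x_2,\dots,x_d\to\infty$,

$$
[F(1-F)](\boldsymbol x)\to[F_\xi(1-F_\xi)](x_1),\qquad n\operatorname{Var}\hat F(\boldsymbol x)\to\operatorname{Var}G(x_1-\xi).
$$

Each limit is positive on a set of $x_1$ of positive measure. For the second, this is because $\xi$ is non-degenerate and distinct translates of the continuous function $G$ are distinct. For such $x_1$, the integral over the other coordinates is infinite.

(ii) Since $\mathcal K_{\mathbf H}(\boldsymbol x-\boldsymbol X)^2=\mathbb P(\boldsymbol X+(\boldsymbol W\vee\boldsymbol W')\le\boldsymbol x\mid\boldsymbol X)$, we have

$$
\begin{aligned}
n\operatorname{Var}\hat F(\boldsymbol x)&=\mathbb EF(\boldsymbol x-(\boldsymbol W\vee\boldsymbol W'))-\{\mathbb EF(\boldsymbol x-\boldsymbol W)\}^2\\
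&=F(\boldsymbol x)-\boldsymbol\kappa(\mathbf H)^T\mathsf DF(\boldsymbol x)-F(\boldsymbol x)^2+O(\operatorname{tr}\mathbf H).
\end{aligned}
$$

The remainder is uniform in $\boldsymbol x$, because $\mathsf D^2F$ is bounded and $\mathbb E|\boldsymbol W\vee\boldsymbol W'|^2\le2m_2(K)\operatorname{tr}\mathbf H$. Taylor's formula also gives

$$
\mathbb E\hat F(\boldsymbol x)-F(\boldsymbol x)=\tfrac12m_2(K)\operatorname{tr}\{\mathbf H\mathsf D^2F(\boldsymbol x)\}+e_n(\boldsymbol x)\operatorname{tr}\mathbf H, \tag{A.4}
$$

where

$$
|e_n(\boldsymbol x)|\le\mathbb E\Big[|\boldsymbol Z|^2\int_0^1\|\mathsf D^2F(\boldsymbol x-t\mathbf H^{1/2}\boldsymbol Z)-\mathsf D^2F(\boldsymbol x)\|_{\rm op}\,dt\Big].
$$

Thus $e_n$ is uniformly bounded and tends to zero pointwise. Square Eq. (A.4), add the variance and integrate against $\mu$, using dominated convergence. Reflection gives the result for $\bar F$. It changes the sign of the gradient and preserves the form of Eq. (A.4). □

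### A.2. Proofs for Section 3

Write $h=h_2$, $L_h=h^{-1}L(\cdot/h)$, $a=n_1^{-1/2}+\operatorname{tr}\mathbf H_1$ and $\delta=\|\Delta\|_\infty$. We use one external result, due to Kiefer and Wolfowitz (1958). There are positive constants $c,C$, depending only on $d$, such that the empirical distribution function $F_n$ of a random sample from any $F$ on $\mathbb R^d$ satisfies

$$
\mathbb P(n^{1/2}\|F_n-F\|_\infty>t)\le Ce^{-ct^2}\qquad(n\ge1,\ t>0).
$$

By reflection, this also holds for survival functions. Now $\hat S-\mathbb E\hat S$ is an average of translates of the error of the empirical survival function, and $\|\mathbb E\Delta\|_\infty=O(\operatorname{tr}\mathbf H_1)$ by Eq. (A.4). Therefore

$$
\mathbb E\delta^3=O(a^3). \tag{A.5}
$$

The proof of Theorem 3 requires the following linearisation. For bounded Borel $g$, let $R_g$ be the distribution function of $Y_2+g(\boldsymbol X_2)$, and put $\rho(g)=L_h*(R_g-R)+Tg$.

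**Lemma 1.** *Under the conditions of Theorem 3, $\mathbb E\|\rho(\Delta)\|_2^2=o(a^2)$.*

**Proof of Lemma 1.** We have $R(z-\|g\|_\infty)\le R_g(z)\le R(z+\|g\|_\infty)$, where $\|g\|_\infty=\sup|g|$, and $\int|1\{u\le z\}-1\{v\le z\}|\,dz=|u-v|$. These give respectively

$$
\|\rho(g)\|_\infty\le2\|r\|_\infty\|g\|_\infty,\qquad\|\rho(g)-\rho(\tilde g)\|_1\le2\int|g-\tilde g|f_2. \tag{A.6}
$$

As $\rho(0)=0$, it follows that, for a constant $C'$,

$$
\|\rho(\Delta)\|_2^2\le\|\rho(\Delta)\|_1\|\rho(\Delta)\|_\infty\le C'\|\rho(\Delta)\|_1^{1/2}\delta^{3/2}.
$$

By the Cauchy–Schwarz inequality and Eq. (A.5), it suffices to prove that $\mathbb E\|\rho(\Delta)\|_1=o(a)$.

Fix $\varepsilon>0$ and partition $\mathbb R^d$ into a grid of half-open cubes $Q_j$ of side $\varepsilon$. Let $r_j$ be the density of the measure $\mathbb P(Y_2\in\cdot\,,\boldsymbol X_2\in Q_j)$, and put

$$
\omega(s)=\sum_j\sup_{|v|\le s}\|r_j(\cdot-v)-r_j\|_1 .
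$$

Since $\sum_j\|r_j\|_1=1$ and translation is continuous in $L_1$, we have $\omega\le2$ and $\omega(s)\to0$ as $s\to0$.

If $g$ equals a constant $c_j$ on each $Q_j$, then $R_g(z)-R(z)=-\sum_jc_j\int_0^1r_j(z-tc_j)\,dt$ and $Tg=\sum_jc_jr_j$. Hence

$$
\begin{aligned}
\|\rho(g)\|_1&=\Big\|\sum_jc_j\int\!\!\int_0^1\{r_j-r_j(\cdot-hu-tc_j)\}L(u)\,dt\,du\Big\|_1\\
&\le\|g\|_\infty\int\omega(h|u|+\|g\|_\infty)L(u)\,du.
\end{aligned}
$$

Let $\boldsymbol x_\varepsilon\le\boldsymbol x$ be the lower corner of the cube containing $\boldsymbol x$, and take $g=\Delta_\varepsilon$, where $\Delta_\varepsilon(\boldsymbol x)=\Delta(\boldsymbol x_\varepsilon)$. Then $\|g\|_\infty\le\delta$, and the last integral is bounded and tends to zero in probability. The Cauchy–Schwarz inequality and Eq. (A.5) give

$$
\mathbb E\|\rho(\Delta_\varepsilon)\|_1=o(a). \tag{A.7}
$$

Next, $\hat S(\boldsymbol x_\varepsilon)-\hat S(\boldsymbol x)$ is an average of $n_1$ independent copies of a variable in $[0,1]$. The variance of this variable is at most its mean, which tends to $S(\boldsymbol x_\varepsilon)-S(\boldsymbol x)$. Together with Eq. (A.4), this yields

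$$
\begin{aligned}
\limsup a^{-1}\mathbb E|\Delta_\varepsilon(\boldsymbol x)-\Delta(\boldsymbol x)|\le\gamma_\varepsilon(\boldsymbol x):={}&\{S(\boldsymbol x_\varepsilon)-S(\boldsymbol x)\}^{1/2}\\
&+\tfrac12m_2(K)\|\mathsf D^2S(\boldsymbol x_\varepsilon)-\mathsf D^2S(\boldsymbol x)\|_{\rm op}.
\end{aligned}
$$

The expression under the $\limsup$ is at most $2a^{-1}\mathbb E\delta=O(1)$, uniformly in $\boldsymbol x$. So Eqs. (A.6)–(A.7) and the reverse Fatou lemma give

$$
\limsup a^{-1}\mathbb E\|\rho(\Delta)\|_1\le2\int\gamma_\varepsilon f_2 .
$$

By (B1) and dominated convergence, the right hand side tends to zero with $\varepsilon$. □

**Proof of Theorem 3.** Eq. (7) is the bias–variance decomposition conditional on $\mathcal X_1$. Given $\mathcal X_1$, the estimator $\hat R$ is an ordinary kernel estimator based on a random sample from $R_\Delta$.

By the first line of Eq. (2), the kernel estimator of any distribution function $G$ on $[0,1]$ has integrated variance $n_2^{-1}\{V_1(L_h*G)-hV_1(\mathcal L)\}$. The map $u\mapsto u(1-u)$ is 1-Lipschitz on $[0,1]$. So replacing $G=R$ by $G=R_\Delta$ changes this quantity by at most $n_2^{-1}\|R_\Delta-R\|_1\le n_2^{-1}\delta$. By Eqs. (A.1)–(A.2) applied to $R$, the second term in Eq. (7) is

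$$
n_2^{-1}\{V_1(R)-2m_1(L\mathcal L)h+O(h^2+a)\}.
$$

For the first term, write

$$
\mathbb E(\hat R\mid\mathcal X_1)-R=(L_h*R-R)-T\Delta+\rho(\Delta).
$$

By Eq. (A.3) and Lemma 1, this differs from $B=\frac12m_2(L)h^2r'-T\Delta$ by $o(h^2+a)$ in the norm $(\mathbb E\|\cdot\|_2^2)^{1/2}$. In the same norm, $B=O(h^2+a)$. Expanding $\mathbb E\|B\|_2^2$ gives Eq. (8).

Outside $[0,1]$, the function $B$ vanishes. The conditional variance is at most $n_2^{-1}\mathcal L_h(z)$ for $z<0$, and at most $n_2^{-1}\{1-\mathcal L_h(z-1)\}$ for $z>1$. These bounds integrate to $O(n_2^{-1}h)$, so Eq. (8) also holds over $[0,1]$.

The third term in Eq. (8) is $O(h^2\operatorname{tr}\mathbf H_1)$. When $n_1\operatorname{tr}^2\mathbf H_1\to0$, it is $o(h^2n_1^{-1/2})=o(h^4+n_1^{-1})$.

Finally let $d=1$, so that $\Delta=F_{X_1}-\hat F_{X_1}$, and put $q(z)=\inf\{x:S(x)\le z\}$. We have $q(S(x))=x$ outside the intervals of constancy of $S$, on which $S$ takes countably many values. Since $S(X_1)$ is uniform and $S(X_2)$ has density $r$, it follows that $X_j=q(S(X_j))$ almost surely for $j=1,2$. Thus $Tg=r\cdot(g\circ q)$ and

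$$
\mathbb Eg(X_2)=\int_0^1g(q(z))r(z)\,dz=\mathbb E[g(X_1)r(S(X_1))],
$$

that is, $f_2=(r\circ S)f_1$ almost everywhere. Consequently

$$
\mathbb E\|T\Delta\|_2^2=\mathbb E\int\Delta^2(r\circ S)^2f_1=\int\operatorname{MSE}[\hat F_{X_1}]\,f_2^2/f_1 .
$$

The measure with density $f_2^2/f_1\le\|r\|_\infty f_2$ is finite. By Theorem 2(ii), when $n_1\operatorname{tr}^2\mathbf H_1\to0$ the last integral is asymptotic to $n_1^{-1}\int_0^1z(1-z)r(z)^2\,dz$. Also $A(h)$ eventually exceeds a positive multiple of $n_2^{-1}+h^4$. The remainder in Eq. (8) is therefore of smaller order than their sum, which proves Eq. (6). □

**Proof of Theorem 4.** Let $Y$ have a fixed $C^\infty$ density $r$ supported in $[1/4,1/2]$, and let $q$ be the inverse of the univariate standard normal survival function. In both cases we arrange that $S(\boldsymbol X_2)=Y$, so that (A1) holds for $R$ and Theorem 3 applies.

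(i) Take $X_2=q(Y)$. The first two terms of Eq. (8) are those in Eq. (6), and are $O(n^{-1})$. The remainder is $o(n^{-1})$. Since $(S''\circ q)'=q^2-1$, Eq. (A.4) and integration by parts show that $n$ times the third term tends to

$$
-\tfrac12\int r'r\,(S''\circ q)=-\tfrac14\int r^2(1-q^2).
$$

This is non-zero, because $0\le q<1$ on $[1/4,1/2]$. So Eq. (6) fails.

(ii) Let $\boldsymbol\Theta$ be independent of $Y$, with a smooth density on the simplex $\{\boldsymbol\theta:\theta_j>0,\ \sum_j\theta_j=1\}$ supported within a small distance $\eta$ of its centre. Put

$$
\boldsymbol X_2=(q(Y^{\Theta_1}),\dots,q(Y^{\Theta_d})).
$$

Then $S(\boldsymbol X_2)=\prod_jY^{\Theta_j}=Y$. The map $(y,\boldsymbol\theta)\mapsto(q(y^{\theta_j}))_j$ is a diffeomorphism from the product of $(0,1)$ and the simplex onto $\mathbb R^d$. So $f_2$ is smooth. As $\eta\to0$, its support stays in a fixed compact set and has volume $v_\eta\to0$.

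Jensen's inequality gives $\|T\Delta\|_2^2\le\|r\|_\infty\int\Delta^2f_2$, and $n\mathbb E\Delta(\boldsymbol x)^2\le\frac14+o(1)$ uniformly in $\boldsymbol x$. Hence Theorem 3 gives, for every fixed $\eta$,

$$
\limsup_{n\to\infty}n\operatorname{MISE}\hat R\le\tfrac14\|r\|_\infty+V_1(R).
$$

On the other hand, by Theorem 2(ii), $n$ times the right hand side of Eq. (6) tends to

$$
\int F_{\boldsymbol X_1}(1-F_{\boldsymbol X_1})f_2^2/f_1+V_1(R)\ge c_0\int f_2^2+V_1(R)\ge c_0/v_\eta+V_1(R).
$$

Here $c_0>0$ is the minimum of $F_{\boldsymbol X_1}(1-F_{\boldsymbol X_1})/f_1$ on the fixed compact set, and the last step is the Cauchy–Schwarz inequality. The two bounds are incompatible for small $\eta$. The same argument applies if $\hat F_{\boldsymbol X_1}$ is replaced by $\hat S$ in Eq. (6). □
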